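# The Price of Continuity in Constructing a Nearest Nonpointed Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of pointedness $\rho(K)$ of a closed convex cone $K$ is its bounded Pompeiu-Hausdorff distance to the set of nonpointed cones. Iusem and Seeger expressed this number through the maximal angle of $K$ and constructed a nearest nonpointed cone. We determine how much accuracy any such construction loses if it must depend continuously on $K$. In dimension $n\ge 3$, the best guarantee of the form $C\rho(K)$ has exactly $C=\sqrt{n-1}$. We also find the optimal worst-case error for each value of the maximal angle; the formula changes at 90 degrees. If several continuous branches are allowed, a fixed factor $C>1$ requires $(C/\sqrt{C^2-1})^{n+o(n)}$ of them, and that many suffice. No finite number of branches achieves $C=1$.

## 1. Introduction

We work in a Euclidean space $H$ of dimension $n\geq 3$, with unit sphere $S_H$. The set $\Xi(H)$ of nonzero closed convex cones carries the metric

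$$\delta(K_1,K_2)=\sup_{\|z\|\le1}\big|\mathrm{dist}[z,K_1]-\mathrm{dist}[z,K_2]\big|,$$

whose values lie in $[0,1]$. Write $\operatorname{lin}Q=Q\cap-Q$, and let $\mathcal M(H)$ consist of the nonpointed cones, those with $\operatorname{lin}Q\ne\{0\}$. The *radius of pointedness* and the *maximal angle* of $K$ are

$$\rho(K)=\min_{Q\in\mathcal M(H)}\delta(K,Q),\qquad \theta_{\max}(K)=\max_{u,v\in K\cap S_H}\arccos\langle u,v\rangle .$$

A pair $(u,v)$ attaining the last maximum is called *antipodal*. Iusem and Seeger [4] proved that

$$\rho(K)=\cos\big(\theta_{\max}(K)/2\big)\tag{1}$$

for *moderate* cones, those with $\theta_{\max}(K)\le2\pi/3$. If such a cone is not a ray, they showed that $K+\mathbb R(u-v)$ is a nearest nonpointed cone whenever $(u,v)$ is antipodal. In [5] they established (1) for all $K\in\Xi(H)$ and gave a construction that needs no moderation.

The number $\rho(K)$ is a nonexpansive function of $K$. The constructions, however, start from an antipodal pair, which may jump under an arbitrarily small perturbation of $K$. Our purpose is to find out how far this instability can be removed by any method whatsoever.

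Put $\Xi_\theta(H)=\{K\in\Xi(H):\theta_{\max}(K)=\theta\}$ and

$$E_n(\theta)=\left(1-\frac{1-\cos\theta}{n+(n-2)\max\{\cos\theta,\;n\cos\theta\}}\right)^{1/2},\qquad \theta\in[0,\pi].\tag{2}$$

**Theorem 1.** *Let $n\ge3$.*

(a) *For every $\theta\in\,]0,\pi[$ and every continuous $\Phi:\Xi_\theta(H)\to\mathcal M(H)$, some $K\in\Xi_\theta(H)$ with at most $2n-2$ generators satisfies $\delta(K,\Phi(K))\ge E_n(\theta)$.*

(b) *For every $\varepsilon>0$ there is a continuous $\Phi:\Xi(H)\to\mathcal M(H)$ such that, for all $K$,*

$$\delta(K,\Phi(K))\le\min\big\{E_n(\theta_{\max}(K))+\varepsilon,\ \sqrt{n-1}\,\rho(K)\big\}.\tag{3}$$

(c) *The least $C$ for which a continuous $\Phi:\Xi(H)\to\mathcal M(H)$ can satisfy*

$$\delta(K,\Phi(K))\le C\rho(K)\qquad\forall K\in\Xi(H)\tag{4}$$

*is $C=\sqrt{n-1}$.*

For example, a cone of maximal angle 120 degrees lies at distance $1/2$ from $\mathcal M(H)$, whereas $E_n(2\pi/3)=\sqrt{(n-1)/(n+2)}$.

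One may hope to do better by distinguishing a few cases. We say that a map has *$m$ branches* if its domain is a union of $m$ sets such that its restriction to each of them is continuous. Nothing is assumed about these sets. Let $\beta_n(C)$ be the least number of branches of a map $\Phi:\Xi(H)\to\mathcal M(H)$ satisfying (4).

**Theorem 2.** *Let $n\ge3$.*

(a) *Let $\theta\in\,]0,\pi[$ and $\varphi\in\,]0,\pi/2[$. If $\Phi:\Xi_\theta(H)\to\mathcal M(H)$ has $m$ branches and*

$$\sup_{K\in\Xi_\theta(H)}\delta(K,\Phi(K))<\big(1+\cos^2\varphi\,\tan^2(\theta/2)\big)^{-1/2},\tag{5}$$

*then $m\ge(\sin\varphi)^{2-n}/(400\,n^3\ln n)$.*

(b) *For $C>1$ and $\kappa=C/\sqrt{C^2-1}$,*

$$\frac{\kappa^{n-2}}{400\,n^3\ln n}\ \le\ \beta_n(C)\ \le\ 400\pi\, n^2(\ln n)\,\kappa^{n-1}.$$

*In particular, $\beta_n(C)^{1/n}\to\kappa$ as $n\to\infty$.*

Both theorems are proved in Section 6, after a series of auxiliary results.

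## 2. Link to Approximation Theory and Complexity

Continuous choices of best and near-best approximants in normed spaces are a classical subject; see Kainen, Kůrková and Vogt [6] and Tsar'kov [8]. That theory relates the existence of such choices to the geometry of the approximating set. It does not supply optimal constants in the metric space $\Xi(H)$. The closest results we know in this space are those of [4,5], which treat one cone at a time.

Nonuniqueness of antipodal pairs does not by itself give Theorem 1(a). A continuous map $\Phi$ need not select a line continuously, because it can pass from one line to another through cones containing a plane. The point of our argument is that, on suitable families of cones, a map with error below 1 is forced to output a cone containing a whole hyperplane.

Counting branches goes back to Smale's topological complexity [7]. A finite decision tree whose output is continuous on each leaf defines a map with as many branches as leaves. Theorem 2 therefore bounds the number of leaves from below, whatever tests are used. For the upper bound we cover the sphere by caps, a device familiar from the approximation of radii of convex bodies [2]. The lower bounds in that setting count oracle calls, whereas our maps have complete knowledge of $K$.

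## 3. Nonpointed cones obtained from self-adjoint operators

Let $K^+=\{x:\langle x,y\rangle\ge0\ \forall y\in K\}$. We use the standard formula (see [4])

$$\delta(K_1,K_2)=\max\Big\{\max_{x\in K_1\cap S_H}\mathrm{dist}[x,K_2],\ \max_{x\in K_2\cap S_H}\mathrm{dist}[x,K_1]\Big\}.\tag{6}$$

It implies that convergence of cones is equivalent to Hausdorff convergence of their intersections with $S_H$. We also use the Walkup-Wets theorem [9]: $\delta(K_1^+,K_2^+)=\delta(K_1,K_2)$ for $K_1,K_2\in\Xi(H)\setminus\{H\}$.

The function

$$\nu_K(z)=\max\{\mathrm{dist}[z,K],\mathrm{dist}[-z,K]\},$$

which is minimized over $S_H$ in [4], is a seminorm with kernel $\operatorname{lin}K$. It is nonexpansive in $z$, and $|\nu_K(z)-\nu_Q(z)|\le\delta(K,Q)\|z\|$. Hence $Q\mapsto\operatorname{lin}Q$ has a closed graph. Moreover,

$$|\langle x,z\rangle|\le\nu_K(z)\qquad\forall x\in K^+\cap S_H,\ z\in H,\tag{7}$$

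$$\nu_K(z)\le\delta(K,Q)\qquad\forall z\in\operatorname{lin}Q\cap S_H.\tag{8}$$

Inequality (7) follows from $\pm\langle x,z\rangle\le\langle x,y\pm z\rangle\le\|y\pm z\|$ for $y\in K$.

We write $\mathrm{Sym}(H)$ for the space of self-adjoint operators on $H$.

**Lemma 1.** *Consider the pairs $(K,A)$ such that $K\in\Xi(H)$ is pointed, $A\in\mathrm{Sym}(H)$ has $1$ as an eigenvalue, and*

$$r=\max_{x\in K^+\cap S_H}\|Ax\|<1 .$$

*The cone $Q(K,A)=\{y:y-Ay\in K\}$ belongs to $\mathcal M(H)$, depends continuously on the pair, and satisfies $\delta(K,Q(K,A))\le r$.*

*Proof.* This cone contains the nonzero subspace $\ker(I-A)$. Since $\|x-Ax\|\ge(1-r)\|x\|$ on $K^+$, the convex cone $P=(I-A)K^+$ is closed and nonzero. Its dual is $Q(K,A)$.

The set $P\cap S_H$ is the image of $K^+\cap S_H$ under $x\mapsto x'=(x-Ax)/\|x-Ax\|$, so $P$ depends continuously on $(K,A)$. Also,

$$\mathrm{dist}[x',\mathbb R_+x]=\mathrm{dist}[x,\mathbb R_+x']\le\|Ax\|\le r .$$

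By (6), $\delta(K^+,P)\le r$. The Walkup-Wets theorem completes the proof. □

Let $f(K)=\mathrm{dist}[0,\mathrm{co}(K\cap S_H)]$. This function is continuous, and it is positive on pointed cones. The next lemma is the classical spherical form of Jung's inequality.

**Lemma 2.** *If $\gamma=\cos\theta_{\max}(K)\ge0$, then $f(K)^2\ge(1+(n-1)\gamma)/n$.*

*Proof.* The point $p$ of least norm in $\mathrm{co}(K\cap S_H)$ lies in a supporting hyperplane. By Carathéodory's theorem it is a convex combination $\sum_{i=1}^n\alpha_iu_i$ with $u_i\in K\cap S_H$. Hence $\|p\|^2\ge\gamma+(1-\gamma)\sum\alpha_i^2\ge\gamma+(1-\gamma)/n$. □

We now average operators attached to nearly antipodal pairs. Set $\Omega=\{K:0<\theta_{\max}(K)<\pi\}$.

**Proposition 1.** *Let $R:\Omega\to\mathbb R$ be continuous, with $E_n(\theta_{\max}(K))<R(K)<1$. There is a continuous $\Psi:\Omega\to\mathcal M(H)$ such that $\delta(K,\Psi(K))\le R(K)$.*

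*Proof.* Put $\gamma=\cos\theta_{\max}(K)$ and $q=n-(n-1)/R(K)^2$. By (2), the assumption on $R$ reads

$$1>q>\begin{cases}2\gamma/(1+\gamma)&\text{if }\gamma\le0,\\[2pt] n\gamma/(1+(n-1)\gamma)&\text{if }\gamma\ge0.\end{cases}\tag{9}$$

With $q^\pm=\max\{\pm q,0\}$, call a pair $u,v\in K\cap S_H$ *admissible* for $K$ if

$$\langle u,v\rangle<q^+f(K)^2-q^-\,\frac{1+\langle u,v\rangle}2.\tag{10}$$

*Step 1: local choices.* Every antipodal pair is admissible. Indeed, if $q\le0$, then $\gamma<0$ and (10) follows from the first line of (9). If $q>0\ge\gamma$, then (10) is obvious. If $\gamma>0$, use the second line of (9) and Lemma 2.

Fix $K_0\in\Omega$ with an antipodal pair $(u_0,v_0)$. For $K$ near $K_0$, project $u_0$ and $v_0$ onto $K$ and normalize. The resulting pair depends continuously on $K$. Since (10) is strict, the pair is admissible throughout a neighborhood of $K_0$.

*Step 2: averaging.* Take a locally finite partition of unity $(\phi_j)$ subordinate to these neighborhoods, with corresponding pairs $(u_j,v_j)=(u_j(K),v_j(K))$. Define a continuous map $K\mapsto M\in\mathrm{Sym}(H)$ by

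$$\langle x,Mx\rangle=\sum_j\phi_j(K)\langle u_j,x\rangle\langle v_j,x\rangle .$$

This quadratic form is nonnegative on $K^+$. Let $a$ and $b$ be the smallest and largest eigenvalues of $M$, and let $\tau=\operatorname{tr}M=\sum_j\phi_j(K)\langle u_j,v_j\rangle$. Then

$$0<f(K)^2\le b\le(1+\tau)/2.\tag{11}$$

For the lower bound, evaluate the form at $x=p/\|p\|$, where $p$ is the point of least norm in $\mathrm{co}(K\cap S_H)$. This vector satisfies $\langle u,x\rangle\ge f(K)$ for all $u\in K\cap S_H$. For the upper bound, note that unit vectors $u,v,x$ satisfy

$$\langle u,x\rangle\langle v,x\rangle\le\tfrac14\langle u+v,x\rangle^2\le\tfrac12(1+\langle u,v\rangle).$$

Averaging (10) and applying (11) gives $\tau<qb$. Since $\tau\ge b+(n-1)a$,

$$(n-1)(b-a)\ge nb-\tau>(n-q)b>0 .$$

*Step 3: the cone.* The operator

$$A(K)=\left(\frac{bI-M}{b-a}\right)^{1/2}$$

is therefore well defined and continuous, and has $1$ as an eigenvalue. For $x\in K^+\cap S_H$,

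$$\|A(K)x\|^2=\frac{b-\langle x,Mx\rangle}{b-a}\le\frac b{b-a}<\frac{n-1}{n-q}=R(K)^2 .$$

By Lemma 1, we may take $\Psi(K)=Q(K,A(K))$. □

## 4. Two topological lemmas

The dimension of $\operatorname{lin}\Phi(K)$ can jump even when $\Phi$ is continuous. The first lemma replaces such a family of subspaces by a continuous family of operators.

**Lemma 3.** *Let $D$ be a subset of a metric space $(X,d)$. Let $L(y)$, $y\in D$, be nonzero subspaces of a Euclidean space $V$, with graph closed in $D\times V$. For each $\varepsilon>0$ there are an open set $U\supset D$ and a continuous $A:U\to\mathrm{Sym}(V)$ such that, for all $x\in U$:*

(i) *$A(x)$ is a convex combination of orthogonal projectors onto subspaces $L(y)$ with $y\in D$ and $d(x,y)<\varepsilon$;*

(ii) *$\lambda_{\max}(A(x))>1-\varepsilon$;*

(iii) *if $\|z\|=1$ and $\langle z,A(x)z\rangle>1-\eta$, then $\mathrm{dist}[z,L(y)]<\sqrt\eta$ for some $y\in D$ with $d(x,y)<\varepsilon$.*

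*Proof.* Let $\Pi_y$ be the projector onto $L(y)$. The graph is closed and the unit sphere is compact, so each $y\in D$ admits $r_y\in\,]0,\varepsilon[$ such that

$$y'\in D,\quad d(y,y')<2r_y,\quad z\in L(y'),\quad\|z\|=1\quad\Longrightarrow\quad\langle z,\Pi_yz\rangle>1-\varepsilon .$$

Let $U$ be the union of the open balls with centers $y$ and radii $r_y$. Take a locally finite partition of unity $(\phi_y)$ on $U$ subordinate to these balls, and put $A(x)=\sum_y\phi_y(x)\Pi_y$. Property (i) is clear, and it implies (iii).

Among the finitely many $y$ with $\phi_y(x)>0$, choose $y_0$ with the smallest radius. All these $y$ satisfy $d(y,y_0)<2r_y$. Any unit vector $z\in L(y_0)$ thus has $\langle z,A(x)z\rangle>1-\varepsilon$, which proves (ii). □

From now on we fix $e\in S_H$ and set

$$V=e^\perp,\qquad\mathcal S=\{B\in\mathrm{Sym}(V):B\text{ is positive semidefinite},\ \operatorname{tr}B=1\}.$$

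**Lemma 4.** *Let $L(B)$, $B\in\mathcal S$, be nonzero subspaces of $V$ with closed graph. Then, for some $B$, either $L(B)=V$ or $L(B)\cap\ker B\ne\{0\}$.*

*Proof.* Assume that $L(B)\ne V$ for all $B$. Apply Lemma 3 with $D=X=\mathcal S$ and $\varepsilon<1/\dim V$. By (i), $\operatorname{tr}A(B)\le\dim V-1$. Together with (ii), this shows that $A(B)$ is never a multiple of the identity.

We use the standard existence argument for variational inequalities (cf. [3]). Let $\pi_{\mathcal S}$ be the projection onto $\mathcal S$ for the trace inner product. By Brouwer's theorem, $B\mapsto\pi_{\mathcal S}(B-A(B))$ has a fixed point $B_\varepsilon$. This point minimizes $B\mapsto\operatorname{tr}(A(B_\varepsilon)B)$ over $\mathcal S$. Hence the range of $B_\varepsilon$ lies in the eigenspace of the smallest eigenvalue of $A(B_\varepsilon)$.

A unit eigenvector $z_\varepsilon$ for the largest eigenvalue is orthogonal to that eigenspace, so $B_\varepsilon z_\varepsilon=0$. By (ii) and (iii), $\mathrm{dist}[z_\varepsilon,L(B'_\varepsilon)]<\sqrt\varepsilon$ for some $B'_\varepsilon$ within $\varepsilon$ of $B_\varepsilon$. Let $(B,z)$ be a cluster point of $(B_\varepsilon,z_\varepsilon)$ as $\varepsilon\to0$. Then $z$ is a unit vector in $L(B)\cap\ker B$. □

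Let $\mathrm{Fr}(K)$ be the *Frobenius index* of solidity, that is, the largest $r\ge0$ for which $K$ contains a closed ball of radius $r$ centered at a unit vector $h$. Such an inclusion is equivalent to

$$\langle h,x\rangle\ge r\|x\|\qquad\forall x\in K^+.\tag{12}$$

**Proposition 2.** *Let $B\mapsto K_B\in\Xi(H)$ and $B\mapsto Q_B\in\mathcal M(H)$ be continuous on $\mathcal S$. Suppose that each $K_B$ is pointed, is orthogonal to $\ker B$, and satisfies $e\in K_B^+$. Then, for some $B$,*

$$\delta(K_B,Q_B)^2\ge1-\mathrm{Fr}(K_B)^2 .$$

*Proof.* We may assume that $\delta(K_B,Q_B)<1$ for all $B$. By (7) and (8), $\operatorname{lin}Q_B\cap K_B^+=\{0\}$. Every vector of $\mathbb Re+\ker B$ belongs to $K_B^+$ or to $-K_B^+$, and therefore

$$\operatorname{lin}Q_B\cap(\mathbb Re+\ker B)=\{0\}.\tag{13}$$

Let $L(B)$ be the orthogonal projection of $\operatorname{lin}Q_B$ onto $V$. By (13), $L(B)\ne\{0\}$ and $L(B)\cap\ker B=\{0\}$.

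The graph of $L$ is closed. To see this, let $B_k\to B$, let $z_k\to z$ in $V$, and suppose that $t_ke+z_k\in\operatorname{lin}Q_{B_k}$. If $(t_k)$ were unbounded, dividing by $t_k$ along a subsequence would give $e\in\operatorname{lin}Q_B$, contrary to (13). So $(t_k)$ has a cluster point, and $z\in L(B)$.

Lemma 4 now gives a $B$ with $L(B)=V$. Thus $\operatorname{lin}Q_B$ contains a hyperplane $h^\perp$, with $h\in S_H$. Put $r=(1-\delta(K_B,Q_B)^2)^{1/2}>0$. Applying (7) and (8) to all unit vectors of $h^\perp$, we obtain

$$|\langle h,x\rangle|\ge r\|x\|\qquad\forall x\in K_B^+ .$$

Since $K_B$ is pointed and nonzero, the interior of $K_B^+$ is convex, is dense in $K_B^+$, and omits the origin. Hence $\langle h,\cdot\rangle$ has constant sign there. So (12) holds for $h$ or for $-h$, and $r\le\mathrm{Fr}(K_B)$. □

## 5. Two estimates for the Frobenius index

The first estimate serves for obtuse maximal angles. Its proof is the classical sign-averaging argument for the Banach-Mazur distance between a cross-polytope and a ball.

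**Lemma 5.** *Let $\theta\in\,]0,\pi[$, and let $w_1,\dots,w_{n-1}\in V$ have norms at most $T=\tan(\theta/2)$. The cone $K$ generated by the vectors $e\pm w_i$ satisfies*

$$\mathrm{Fr}(K)^2\le\frac{1-\cos\theta}{n+(n-2)\cos\theta}.$$

*Proof.* Let (12) hold with $r>0$. Then the $w_i$ form a basis of $V$, and the dual basis $(f_i)$ satisfies $\|f_i\|\ge1/T$. Averaging over signs, we find $z=\sum\pm f_i$ with $\|z\|^2\ge(n-1)/T^2$.

Since $|\langle z,w_i\rangle|=1$, both $e+z$ and $e-z$ lie in $K^+$. Averaging (12) over these two vectors gives $1\ge\langle h,e\rangle\ge r\sqrt{1+\|z\|^2}$. Thus $r^2\le T^2/(T^2+n-1)$. It remains to substitute $T^2=(1-\cos\theta)/(1+\cos\theta)$. □

For acute angles, the extremal cone is the one over a regular simplex.

**Lemma 6.** *Let $\gamma\in[0,1[$, and let $K$ be generated by unit vectors $g_1,\dots,g_n$ with $\langle g_i,g_j\rangle\ge\gamma$. Then*

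$$\mathrm{Fr}(K)^2\le\frac{1-\gamma}{n+n(n-2)\gamma}.$$

*Proof.* Let (12) hold with $r>0$. Then $(g_i)$ is a basis of $H$, and its dual basis $(f_i)$ lies in $K^+$. We have $h=\sum\langle h,f_i\rangle g_i$, with $\langle h,f_i\rangle\ge r\|f_i\|$.

The Gram matrices of the two bases are mutually inverse, so $\sum_{i,j}\langle g_i,g_j\rangle\langle f_i,f_j\rangle=n$. Expanding $\|h\|^2=1$, we get

$$\frac1{r^2}\ge\sum_{i,j}\langle g_i,g_j\rangle\|f_i\|\|f_j\|=n+\sum_{i\ne j}\langle g_i,g_j\rangle\big(\|f_i\|\|f_j\|-\langle f_i,f_j\rangle\big).\tag{14}$$

For $i\ne j$, the Cauchy-Schwarz inequality gives

$$\left\|\frac{f_i}{\|f_i\|}-\frac{f_j}{\|f_j\|}\right\|^2\|g_i-g_j\|^2\ge\left(\frac1{\|f_i\|}+\frac1{\|f_j\|}\right)^2\ge\frac4{\|f_i\|\|f_j\|}.$$

In other words, $(\|f_i\|\|f_j\|-\langle f_i,f_j\rangle)(1-\langle g_i,g_j\rangle)\ge1$. Each term of the last sum in (14) is therefore at least $\gamma/(1-\gamma)$. We conclude that $r^{-2}\ge n+n(n-1)\gamma/(1-\gamma)$, which is the stated bound. □

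## 6. The main results: proofs and consequences

*Proof of Theorem 1.* (a) Let $p_1,\dots,p_{n-1}$ be an orthonormal basis of $V$. For $B\in\mathcal S$, put

$$w_i=\frac{Bp_i}{\max_j\|Bp_j\|}.$$

These vectors are continuous in $B$ and orthogonal to $\ker B$, and their largest norm is 1. We construct cones $K_B\in\Xi_\theta(H)$ satisfying $\mathrm{Fr}(K_B)^2\le1-E_n(\theta)^2$.

*Case $\theta\ge\pi/2$.* Let $K_B$ be generated by the vectors $e\pm\tan(\theta/2)\,w_i$. It lies in the revolution cone with axis $e$ and half-aperture $\theta/2$, and two of its generators form the angle $\theta$. So $\theta_{\max}(K_B)=\theta$. Lemma 5 gives the bound on $\mathrm{Fr}(K_B)$.

*Case $\theta<\pi/2$.* Put $w_n=0$ and, for $t\in[0,1]$,

$$c_i(t)=\sqrt{1-t^2\|w_i\|^2},\qquad g_i(t)=c_i(t)e+tw_i,\qquad\ell_B(t)=\max_{i,j\le n}\|g_i(t)-g_j(t)\|.$$

The $g_i(t)$ are unit vectors, $\ell_B(0)=0$, and $\ell_B(1)\ge\sqrt2$. On $]0,1[$, the quantity

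$$\frac{\|g_i(t)-g_j(t)\|^2}{t^2}=\|w_i-w_j\|^2+\left(\frac{t(\|w_i\|^2-\|w_j\|^2)}{c_i(t)+c_j(t)}\right)^2$$

is nondecreasing. Hence $\ell_B(t)/t$ is positive and nondecreasing, and $\ell_B$ is strictly increasing. There is thus a unique $t(B)\in\,]0,1[$ with $\ell_B(t(B))=2\sin(\theta/2)$. By uniqueness and compactness, $t(B)$ is continuous in $B$.

Let $K_B$ be generated by the vectors $g_i=g_i(t(B))$. Their least mutual inner product is $\cos\theta>0$. Unit vectors $u=\sum a_ig_i$ and $v=\sum b_ig_i$ with nonnegative coefficients satisfy

$$\langle u,v\rangle\ge\cos\theta\,\Big(\sum a_i\Big)\Big(\sum b_i\Big)\ge\cos\theta .$$

So $\theta_{\max}(K_B)=\theta$. Lemma 6 gives the bound on $\mathrm{Fr}(K_B)$.

In both cases the generators vary continuously, have positive inner product with $e$, and are orthogonal to $\ker B$. Proposition 2 therefore applies with $Q_B=\Phi(K_B)$, and (a) follows.

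(b) For $\theta\ge\pi/2$, formula (2) can be rewritten as

$$E_n(\theta)^2=\frac{(n-1)\cos^2(\theta/2)}{1+(n-2)\cos^2(\theta/2)}.\tag{15}$$

For $\theta\le\pi/2$ we have $\sqrt{n-1}\cos(\theta/2)\ge1$. In view of (1), on $\Omega$ the number $E=E_n(\theta_{\max}(K))$ is therefore strictly smaller than $\min\{1,E+\varepsilon,\sqrt{n-1}\,\rho(K)\}$. Let $R(K)$ be the average of $E$ and this minimum. Proposition 1 gives a continuous $\Psi$ satisfying (3) on $\Omega$.

It remains to deal with rays and nonpointed cones. Choose $\theta_0\in\,]0,\pi/2[$ such that $E_n+\varepsilon\ge1$ on $[0,\theta_0]$. For pointed $K$, set

$$\eta(K)=\frac{f(K)}2\max\Big\{0,\,1-\frac{\theta_{\max}(K)}{\theta_0}\Big\},\qquad\widetilde K=\mathbb R_+\big(\mathrm{co}(K\cap S_H)+\eta(K)\mathbb B\big),$$

where $\mathbb B$ is the closed unit ball. The compact convex set in parentheses omits the origin and varies continuously. So $\widetilde K$ is pointed and continuous in $K$. It equals $K$ if $\theta_{\max}(K)\ge\theta_0$, and it has interior points otherwise. In either case $\widetilde K\in\Omega$.

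Define $\Phi(K)=\Psi(\widetilde K)$ for pointed $K$, and $\Phi(K)=K$ on $\mathcal M(H)$. Inequality (3) holds everywhere, because its right-hand side is at least 1 when $\theta_{\max}(K)<\theta_0$. The map $\Phi$ is continuous on the open set of pointed cones. At $K_0\in\mathcal M(H)$, continuity follows from

$$\delta(\Phi(K),K_0)\le\sqrt{n-1}\,\rho(K)+\delta(K,K_0)\le(1+\sqrt{n-1})\,\delta(K,K_0).$$

(c) By (b), the constant $\sqrt{n-1}$ is achieved. By (a) and (1), any admissible $C$ is at least $E_n(\theta)/\cos(\theta/2)$. By (15), this ratio tends to $\sqrt{n-1}$ as $\theta\to\pi$. □

For Theorem 2 we need economical coverings of spheres. Put $\mu=400\,n\ln n$.

**Lemma 7.** *Let $1\le k\le n-1$ and $\varphi\in\,]0,\pi/2[$. The $k$-dimensional unit sphere has a covering by $N$ closed caps of angular radius $\varphi$ such that no point lies in more than $\mu$ caps and*

$$2(\sin\varphi)^{-k}\le N\le\pi k\mu\,(\sin\varphi)^{-k}.$$

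*Proof.* Böröczky and Wintsche [1] proved that, for $k\ge3$ and any acute $\varphi$, there is a covering by caps of radius $\varphi$ with multiplicity at most $400\,k\ln k$. For $k\le2$, center the caps at a maximal $\varphi$-separated set. Comparing volumes in $\mathbb R^{k+1}$ then bounds the multiplicity by $3^{k+1}\le\mu$.

It follows that $1\le N\omega\le\mu$, where the normalized measure $\omega$ of a cap is

$$\omega=\frac{\sin^k\varphi}{\int_0^\pi\sin^{k-1}t\,dt}\int_0^1\frac{s^{k-1}\,ds}{\sqrt{1-s^2\sin^2\varphi}} .$$

Replacing $\sin\varphi$ under the square root by 0 and by 1 gives $\sin^k\varphi/(\pi k)\le\omega\le\frac12\sin^k\varphi$. □

*Proof of Theorem 2.* (a) Put $T=\tan(\theta/2)$ and $s=T\cos\varphi$. Denote the two sides of (5) by $r$ and $r_0$, so that $r<r_0=(1+s^2)^{-1/2}$.

Let $y_1,\dots,y_N$ be the centers given by Lemma 7 for the unit sphere of $V$. For $\alpha$ in the standard simplex $\Delta\subset\mathbb R^N$, let $K_\alpha$ be generated by

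$$e\pm T\,\frac{\alpha_j}{\max_i\alpha_i}\,y_j,\qquad j=1,\dots,N .$$

As before, $\alpha\mapsto K_\alpha$ is a continuous map into $\Xi_\theta(H)$. For $z\in S_H$, write $z=z_0e+z'$ with $z'\in V$, and define

$$J(z)=\{j:|\langle z',y_j\rangle|>\|z'\|\cos\varphi\}.$$

This set has at most $2\mu$ elements.

*Step 1.* We claim that

$$\nu_{K_\alpha}(z)<r_0\quad\Longrightarrow\quad\alpha_j>0\ \text{ for some }j\in J(z).\tag{16}$$

Suppose that the conclusion fails. Then $te+z'\in K_\alpha^+$ for all $t\ge s\|z'\|$. Replacing $z$ by $-z$ changes neither side of (16), so we may assume that $z_0\ge0$.

If $z_0\ge s\|z'\|$, then $z\in K_\alpha^+$, and (7) gives $\nu_{K_\alpha}(z)\ge1$. Otherwise $x=r_0(se+z'/\|z'\|)$ is a unit vector in $K_\alpha^+$, and

$$\nu_{K_\alpha}(z)\ge\langle x,z\rangle=r_0(sz_0+\|z'\|)\ge r_0\,\frac{z_0^2+\|z'\|^2}{\|z'\|}\ge r_0 .$$

This proves (16).

*Step 2.* We replace each branch by an open family of constant directions. Write $\Delta=D_1\cup\dots\cup D_m$, where $\alpha\mapsto\Phi(K_\alpha)$ is continuous on each $D_i$. By uniform continuity, there is $\varepsilon>0$ such that

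$$r+\sqrt{3\varepsilon}+\delta(K_\alpha,K_{\alpha'})<r_0\qquad\text{whenever }\|\alpha-\alpha'\|<\varepsilon .$$

Apply Lemma 3 on each $D_i$ to the subspaces $\operatorname{lin}\Phi(K_\alpha)$ of $H$. We obtain sets $U_i\supset D_i$, open in $\Delta$, and continuous maps $A_i:U_i\to\mathrm{Sym}(H)$.

Let $(W_l)$ be the open vertex stars of a triangulation of $\mathrm{Sym}(H)$, so fine that each star has diameter less than $\varepsilon$ in the operator norm. No operator lies in more than $n(n+1)/2+1\le n^2$ stars. Let $z_l$ be a unit eigenvector for the largest eigenvalue of some operator in $W_l$. The open sets

$$O_{il}=A_i^{-1}(W_l)$$

cover $\Delta$, and each point belongs to $O_{il}$ for at most $mn^2$ pairs $(i,l)$.

If $\alpha\in O_{il}$, then

$$\langle z_l,A_i(\alpha)z_l\rangle\ge\lambda_{\max}(A_i(\alpha))-2\varepsilon>1-3\varepsilon .$$

By Lemma 3(iii), $z_l$ is within $\sqrt{3\varepsilon}$ of $\operatorname{lin}\Phi(K_{\alpha'})$ for some $\alpha'$ within $\varepsilon$ of $\alpha$. The projection of $z_l$ onto this subspace has norm at most 1, so (8) gives $\nu_{K_{\alpha'}}(z_l)\le r+\sqrt{3\varepsilon}$. Consequently,

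$$\nu_{K_\alpha}(z_l)<r_0\qquad\forall\alpha\in O_{il}.\tag{17}$$

*Step 3.* Let $G_j$ be the union of the sets $O_{il}$ with $j\in J(z_l)$. By (16) and (17), every $\alpha\in\Delta$ belongs to some $G_j$ with $\alpha_j>0$. By the Knaster-Kuratowski-Mazurkiewicz theorem, the $G_j$ have a common point. (The version for open sets follows from the usual one by slightly shrinking the $G_j$, the faces of $\Delta$ being compact.)

This point lies in at most $mn^2$ sets $O_{il}$, and each of them accounts for at most $2\mu$ indices $j$. Hence

$$2\mu\,mn^2\ge N\ge2(\sin\varphi)^{2-n},$$

which proves (a).

(b) Let $\varphi_0=\arccos(1/C)$, so that $\sin\varphi_0=1/\kappa$. By (1), a map satisfying (4) has error at most $C(1+\tan^2(\theta/2))^{-1/2}$ on $\Xi_\theta(H)$. If $\varphi\in\,]\varphi_0,\pi/2[$, then $C\cos\varphi<1$, and so (5) holds for $\theta$ close to $\pi$. Applying (a) and letting $\varphi\downarrow\varphi_0$ gives the lower bound.

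For the upper bound, take $\varphi\in\,]0,\varphi_0[$, and let $y_1,\dots,y_N$ now be the centers given by Lemma 7 for $S_H$. Let $\mathcal U_j$ consist of the cones with $0<\rho(K)<1/C$ for which the system

$$\langle z,y_j\rangle=1,\qquad\nu_K(z)<C\rho(K)\tag{18}$$

has a solution.

These sets cover $\{0<\rho<1/C\}$. Indeed, (8) provides a unit vector $z^*$ with $\nu_K(z^*)\le\rho(K)$. For some $j$ we have $\langle z^*,y_j\rangle\ge\cos\varphi>1/C$, and then $z^*/\langle z^*,y_j\rangle$ solves (18).

The solution set of (18) is convex, and a solution for $K$ remains one for nearby cones. A partition of unity thus yields a continuous solution $z_j(K)$ on $\mathcal U_j$. Let $P_j(K)$ be the orthogonal projector onto $\mathbb Rz_j(K)$. Since $\|z_j(K)\|\ge1$, inequality (7) gives

$$\|P_j(K)x\|\le\nu_K(z_j(K))<C\rho(K)<1\qquad\forall x\in K^+\cap S_H .$$

By Lemma 1, $K\mapsto Q(K,P_j(K))$ is continuous on $\mathcal U_j$ and has error at most $C\rho(K)$.

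Use the first index $j$ with $K\in\mathcal U_j$ when $0<\rho(K)<1/C$, the identity when $\rho(K)=0$, and a fixed nonpointed cone when $\rho(K)\ge1/C$. The resulting map satisfies (4), so

$$\beta_n(C)\le N+2\le\pi n\mu\,(\sin\varphi)^{1-n}.$$

Letting $\varphi\uparrow\varphi_0$ completes the proof. □

The next consequences apply, in particular, within the class of moderate cones.

**Corollary 1.** *Fix $\theta\in\,]0,\pi[$.*

(a) *For $n\ge3$, no map with finitely many branches assigns a nearest nonpointed cone to every $K\in\Xi_\theta(H)$.*

(b) *If $\Phi_n:\Xi_\theta(\mathbb R^n)\to\mathcal M(\mathbb R^n)$ has $\exp(o(n))$ branches, then $\sup_K\delta(K,\Phi_n(K))\to1$ as $n\to\infty$.*

*Proof.* A map as in (a) has error $(1+\tan^2(\theta/2))^{-1/2}$, so it satisfies (5) for every $\varphi$. Letting $\varphi\to0$ in Theorem 2(a) gives a contradiction. In (b), for each fixed $\varphi$, inequality (5) must fail for all large $n$. Now let $\varphi\to\pi/2$. □

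**Remark.** A constant map has error at most 1. Thus, at any fixed maximal angle in $]0,\pi[$, subexponentially many branches give asymptotically no better worst-case error than ignoring the input.

## 7. By way of closing

The two conclusions of [4, Theorem 1] behave very differently. The formula for $\rho(K)$ extends to all cones and is stable under perturbations. The construction of a nearest nonpointed cone extends as well, but for $n\ge3$ it cannot be made continuous, or even split into finitely many continuous branches.

The angle of 120 degrees plays no role in this obstruction. The significant angle is 90 degrees, where our extremal families change from cones over simplices to cones over cross-polytopes.

Two finer questions are not settled here. We do not know whether one can take $\varepsilon=0$ in (3). Also, for fixed $n$ and $C\downarrow1$, Theorem 2 places $\beta_n(C)$ between constant multiples of $(C-1)^{-(n-2)/2}$ and $(C-1)^{-(n-1)/2}$, and we do not know the exact exponent.
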